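# Decentralized Actor–Critic Learning Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cooperative reinforcement learning over a network of agents with private rewards. Ren, Bastianello, Parisini and Malikopoulos showed that an actor–critic method with local training reaches an $\varepsilon$-stationary policy, up to a critic approximation error, with $\mathcal O(\varepsilon^{-3})$ samples. Their theorem, like the faster variance-reduced results, requires a smooth policy. We remove this requirement and assume only that the log-policy is Lipschitz in its parameter, which covers ReLU networks with bounded weights. Our algorithm finds a Clarke $\varepsilon$-stationary policy with $\tilde{\mathcal O}(\varepsilon^{-3/2})$ samples and $\tilde{\mathcal O}(\varepsilon^{-1/2})$ communication rounds. There is no error floor and no dependence on the number of parameters, and the numbers of states and actions enter logarithmically. We also prove that some dependence on the number of states is unavoidable without smoothness. The guarantees are information-theoretic: the local computation is exponential.

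## I. Introduction

In cooperative multi-agent reinforcement learning, agents act in a common environment, receive private rewards, and maximize their average return. For a general policy class, the usual goal is a stationary point of this return. The two usual costs are samples and rounds of communication. We ask whether either cost has to depend on the smoothness of the policy. Throughout, $\varepsilon$ bounds a *squared* gradient norm, and quoted rates are converted to this convention.

### A. Background on Stationary Points

For smooth policies, variance-reduced policy gradient methods need $\tilde{\mathcal O}(\varepsilon^{-3/2})$ episodes [2]–[4]. A matching lower bound holds in a black-box model [4]. These bounds grow with the Lipschitz constant of the gradient, and they do not apply to ReLU policies.

Without smoothness, no finite number of gradient queries guarantees a small Clarke subgradient [5]. Most work therefore uses the weaker Goldstein criterion, which may average subgradients taken within a distance $\delta_G$. Its optimal cost is $\Theta(\delta_G^{-1}\varepsilon^{-3/2})$ stochastic gradients [6], a rate recently attained over networks [7].

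For convex problems in which a sample reveals a whole loss function, smoothness costs at most logarithmic factors [8]. Exact stationarity for nonsmooth convex problems is studied in [9], where it is shown that empirical minimizers can be far from stationary at every sample size.

### B. Decentralized Actor–Critic Learning

Asymptotic convergence over networks was established in [10], and finite-time bounds for linear critics followed in [11], [12]. Decentralized variance-reduced policy gradient methods appear in [13], [14].

Our starting point is Theorem 1 of Ren et al. [1], which combines local training with a neural critic of width $m$. It gives $\mathcal O(\varepsilon^{-3})$ samples for accuracies above a floor of order
$$\varsigma_{\rm approx}+\varsigma_{\rm approx}^2+m^{-1/2},$$
where $\varsigma_{\rm approx}$ is the approximation error of the critic. The theorem assumes a bound $C_H$ on the Hessian of the log-policy. It therefore does not cover the ReLU policies used in the experiments of [1].

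### C. Overview of This Work

- *No smoothness.* We obtain Clarke stationarity at the returned policy, which implies Goldstein stationarity for every $\delta_G$. For smooth policies, our bounds are independent of $C_H$.
- *Lower complexity and no floor.* Every accuracy $\varepsilon>0$ is reached with $\tilde{\mathcal O}(\varepsilon^{-3/2})$ samples and $\tilde{\mathcal O}(\varepsilon^{-1/2})$ rounds. With bounded importance weights, these become $\tilde{\mathcal O}(\varepsilon^{-1})$ and $\mathcal O(\ln\varepsilon^{-1})$.
- *A new critic update.* We learn a critic that is $\eta$-accurate at the policy it induces, however discontinuously that policy depends on the critic. This takes $\tilde{\mathcal O}(\eta^{-2})$ episodes in logarithmically many batches.
- *A limit.* Without smoothness, no sample bound independent of the number of states exists, even for one agent and one parameter.

### D. Comparison with the State of the Art

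**Table I.** Dependence on $\varepsilon$ in decentralized methods.

| Work | Needs smoothness | Criterion | Samples | Rounds |
|---|---|---|---|---|
| [11], [12] | yes | gradient, with floor | $\tilde{\mathcal O}(\varepsilon^{-2})$ | $\tilde{\mathcal O}(\varepsilon^{-1})$ |
| [1] | yes | gradient, with floor | $\mathcal O(\varepsilon^{-3})$ | $\mathcal O(\varepsilon^{-1})$ † |
| [13], [14] | yes | gradient | $\mathcal O(\varepsilon^{-3/2})$ | $\mathcal O(\varepsilon^{-3/2})$ |
| [7] (stochastic optimization) | no | Goldstein | $\mathcal O(\delta_G^{-1}\varepsilon^{-3/2})$ | $\tilde{\mathcal O}(\delta_G^{-1}\varepsilon^{-3/2})$ |
| Theorem 1(i) | no | Clarke | $\tilde{\mathcal O}(\varepsilon^{-3/2})$ | $\tilde{\mathcal O}(\varepsilon^{-1/2})$ |
| Theorem 1(ii), weights at most $W$ | no | Clarke | $\tilde{\mathcal O}(W^2\varepsilon^{-1})$ | $\mathcal O(\ln\varepsilon^{-1})$ |

† The count is stated in [1] as $\mathcal O(\varepsilon^{-1}\tau^{-1})$ for $\tau$ local steps. However, the leading term of that bound is proportional to $1/(\alpha\tau K)$, and the step-size condition forces $\alpha\tau=\mathcal O(1)$. The number of rounds $K$ certified there is thus of order $\varepsilon^{-1}$ for every $\tau$.

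Estimating the whole transition table would also avoid smoothness. Its cost, however, is proportional to the number of state–action pairs, which is exponential in the number of agents.

Several ingredients come from earlier work. Limiting the step so that importance weights stay bounded appears in [3]. Correcting a model by multiplicative weights until it passes a family of tests is the method of [15], and tests that depend on the model appear in outcome indistinguishability [16]. With fresh data for each correction, tolerance $\eta$ costs order $\eta^{-4}$ samples. Adaptive data analysis reduces this to $\eta^{-3}$ [17].

Our main technical step is a halving argument, Lemma 4, that reaches $\eta^{-2}$. It uses a description-length penalty as in [18] and an averaging step in the spirit of the star algorithm [19].

Our result has two costs relative to [1]. The local computation is exponential. Also, the agents exchange randomized reward bits, comparable to the noisy rewards of [11], whereas [1] exchanges only policy parameters.

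*Notation.* The norm $\|\cdot\|$ is Euclidean. For a distribution $q$ on a finite set, $\mathbb E_qf=\sum_xq(x)f(x)$. For a locally Lipschitz map $F$, $\partial F(z)$ is the convex hull of all limits of derivatives at points of differentiability tending to $z$. This is the Clarke subdifferential for scalar $F$ and the generalized Jacobian otherwise. The normal cone of a convex set $\Omega$ at $\omega$ is $\mathcal N_\Omega(\omega)$. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors.

## II. Problem Formulation

### A. System Model

We use the model of [1]. There are $N$ agents, a finite state space $\boldsymbol S$, and a finite joint action space $\boldsymbol A=\prod_i\boldsymbol A^i$. The transition kernel $\mathcal P$ and the initial distribution $s_{\rm ini}$ are unknown. Agent $i$ sees the global pair $(s_t,a_t)$ and its own reward $r_t^i=r^i(s_t,a_t)$.

The joint policy is $\pi_\omega(a|s)=\prod_i\pi^i_\omega(a^i|s)$. All agents know this parameterization and keep a copy of $\omega$. For a horizon $H$ and a discount factor $\gamma\in(0,1)$, the problem is
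$$
\max_{\omega\in\Omega}\ J(\omega)=\mathbb E_{\pi_\omega}\Big[\sum_{t=0}^{H-1}\gamma^t\,\frac1N\sum_{i=1}^Nr_t^i\Big],\qquad s_0\sim s_{\rm ini},
\tag{1}
$$
where $\Omega\subseteq\mathbb R^d$ is nonempty, closed and convex. In [1], $\Omega=\mathbb R^d$.

### B. Decentralized Optimization Setup

An episode consists of $H$ samples. In one round, every agent may send a message to each neighbor. Local computation is not counted. The constants in the following assumptions are known to the agents.

**Assumption 1.** The communication graph is connected and has diameter at most $D$.

**Assumption 2.** All rewards lie in $[0,R_{\max}]$. We write $G=R_{\max}\sum_{t<H}\gamma^t$.

**Assumption 3.** For all $\omega,\omega'$ in an open set containing $\Omega$ and all $(s,a)$, the policies are positive and
$$|\ln\pi_\omega(a|s)-\ln\pi_{\omega'}(a|s)|\le C_\psi\|\omega-\omega'\|.$$

**Remark 1.** These follow from Assumptions 1 and 2 and the first half of Assumption 8 in [1]. We use neither the Hessian bound nor the four assumptions on the critic network. Assumption 3 holds for every ReLU network with softmax output when $\Omega$ is bounded.

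We measure stationarity by
$$
\mathcal D(\omega)=\min\{\|g-\xi\|^2:\ g\in\partial J(\omega),\ \xi\in\mathcal N_\Omega(\omega)\}.
\tag{2}
$$
Under the hypotheses of [1], $\mathcal D(\omega)=\|\nabla J(\omega)\|^2$. Assumption 3 gives $J(\omega')\le e^{HC_\psi\|\omega'-\omega\|}J(\omega)$, so $\mathcal D\le(GHC_\psi)^2$ everywhere. We therefore take $0<\varepsilon\le(GHC_\psi)^2$ and set
$$
\nu=\frac{\sqrt\varepsilon}{8GHC_\psi},\qquad \alpha=\frac1{HC_\psi}.
$$

## III. Algorithm Design

### A. The critic

After each episode, agent $i$ draws one bit by randomized response [20]:
$$
y^i\sim\mathrm{Bernoulli}\Big(\frac14+\frac1{2G}\sum_{t<H}\gamma^tr_t^i\Big).
\tag{3}
$$
Let $\bar y$ be the average of the $N$ bits. The *record* of the episode is $x=(s_0,a_0,\dots,s_{H-1},a_{H-1},\bar y)$. Records lie in
$$\mathcal X=(\boldsymbol S\times\boldsymbol A)^H\times\{0,\tfrac1N,\dots,1\},$$
and we put
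$$\Lambda=\ln(2|\mathcal X|)=H\ln(|\boldsymbol S||\boldsymbol A|)+\ln(2N+2).$$

At iteration $k$ the agents hold $\omega_k\in\Omega$ and play a behavior policy $\pi_b$. The algorithm has two modes, each with a radius $\rho$ and a weight bound $W$.

- *General mode.* Here $\pi_b=\pi_{\omega_k}$, $\rho=1$ and $W=3$.
- *Covered mode.* This mode is available when a known positive product policy $\pi_b$ satisfies $\prod_{t<H}\pi_\omega(a_t|s_t)/\pi_b(a_t|s_t)\le W$ for all $\omega\in\Omega$ and all state–action sequences. Here $\rho=\infty$.

Let $p$ be the unknown law of a record under $\pi_b$. A *critic* is a positive distribution $q$ on $\mathcal X$. It evaluates the policy with parameter $\omega_k+\alpha z$ by
$$
F_q(z)=\sum_xq(x)F_x(z),\qquad
F_x(z)=\bar y\prod_{t<H}\frac{\pi_{\omega_k+\alpha z}(a_t|s_t)}{\pi_b(a_t|s_t)}.
$$
The product is the likelihood ratio of the trajectory. Hence (3) gives
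$$
F_p(z)=\frac14+\frac{J(\omega_k+\alpha z)}{2G}.
\tag{4}
$$

Let $Z_k=\{z:\omega_k+\alpha z\in\Omega,\ \|z\|\le\rho\}$. By Assumption 3, in both modes,
$$
F_x(z')\le e^{\|z'-z\|}F_x(z)\ \text{ near }Z_k,\qquad 0\le F_x\le W\ \text{ on }Z_k.
\tag{5}
$$

### B. The actor and its tests

Given a critic $q$, the actor chooses
$$
z(q)\in\arg\max_{z\in Z_k}\ \{F_q(z)-2\nu\|z\|\}.
\tag{6}
$$
A maximizer exists because $F_q$ is continuous and bounded on the closed set $Z_k$.

A *test* is a function $f:\mathcal X\to[-1,1]$. The critic $q$ *passes* it if
$$\mathbb E_pf-\mathbb E_qf\le\eta,\qquad\text{where }\eta=\nu/W.$$
We attach a finite set $\mathcal F(q)$ of tests to each critic.

- If $\|z(q)\|=\rho$, the critic predicts progress. The only test is $f(x)=(F_x(0)-F_x(z(q)))/W$.
- If $\|z(q)\|<\rho$, the critic predicts stationarity. Lemma 1 supplies vectors $v(x)$ that certify this prediction. Then $\mathcal F(q)$ is the set that Lemma 2 assigns to $v/W$.

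These constructions do not involve $p$. All choices, here and below, follow a fixed rule common to the agents.

### C. Proposed algorithm

We need a critic that passes its own tests. The difficulty is that correcting $q$ changes $z(q)$ and hence the tests, and without smoothness the new tests may be unrelated to the old ones. Each agent therefore explores whole sequences of actor and critic updates between two exchanges.

A *path* of length $j\ge0$ from $q_0$ is a sequence $\Gamma=(q_0,\dots,q_j)$ in which every step is one of the following:
$$
q_i=(1-\theta)\frac{q_{i-1}e^{\eta f}}{\mathbb E_{q_{i-1}}e^{\eta f}}+\frac{\theta}{|\mathcal X|}\quad\text{for some }f\in\mathcal F(q_{i-1}),
\tag{7}
$$
$$
q_i=\tfrac12(q_{i-1}+q_{i'})\quad\text{for some }0\le i'<i.
\tag{8}
$$
We write $|\Gamma|=j$ and $q_\Gamma=q_j$. The parameters $\theta,\beta,K,L,B$ are given in Appendix A.

**Algorithm 1 (Decentralized actor–critic).** Start from a common $\omega_0\in\Omega$. For $k=0,\dots,K-1$:

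1. Obtain a critic $q$ from Algorithm 2.
2. Set $\omega_{k+1}=\omega_k+\alpha z(q)$.
3. If $\|z(q)\|<\rho$ or $k=K-1$, stop and return $\hat\omega=\omega_{k+1}$.

**Algorithm 2 (Critic update).** Let $q^0$ be uniform on $\mathcal X$. For $l=1,\dots,L$:

1. *Sampling.* Play $B$ new episodes with $\pi_b$ and draw the bits (3).
2. *Communication.* Flood the bits for $D$ rounds. Every agent now knows the records $x_1,\dots,x_B$.
3. *Local training.* Among the paths from $q^{l-1}$ of length at most $\tau_l=2^{L-l}$, select one maximizing
$$
\frac1B\sum_{j=1}^B\ln\frac{q_\Gamma(x_j)}{q^{l-1}(x_j)}-l\beta|\Gamma|.
\tag{9}
$$
Let $q^l$ be its endpoint.

Return $q^L$.

The agents apply the same rule to the same records, so their critics and policy parameters agree exactly.

## IV. Convergence Analysis and Discussion

**Theorem 1.** *Let Assumptions 1–3 hold, let $\delta\in(0,1]$, and put $\iota=\ln\frac{\Lambda W}{\nu\delta}$. With probability at least $1-\delta$, the common output of Algorithm 1 satisfies*
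$$\mathcal D(\hat\omega)\le\varepsilon.$$
*The costs are as follows, where $\mathcal O$ hides only absolute constants.*

*(i) In the general mode, the algorithm uses*
$$
\mathcal O\!\left(\frac{\Lambda\,(GHC_\psi)^3}{\varepsilon^{3/2}}\,\iota^5\right)\text{ episodes}
\quad\text{and}\quad
\mathcal O\!\left(\frac{D\,GHC_\psi}{\varepsilon^{1/2}}\,\iota\right)\text{ rounds}.
$$

*(ii) In the covered mode, it uses*
$$
\mathcal O\!\left(\frac{\Lambda\,(WGHC_\psi)^2}{\varepsilon}\,\iota^5\right)\text{ episodes}
\quad\text{and}\quad
\mathcal O(D\iota)\text{ rounds}.
$$

*Proof.* See Appendices B–D. ∎

Under the ergodicity assumption of [1], the environment need not be reset.

**Corollary 1 (Markovian sampling).** *Suppose in addition that, for every $\omega\in\Omega$, the state chain $\mathcal P_\omega$ has a stationary distribution $\mu_\omega\ge\mu_{\min}>0$ with*
$$\sup_s\|\mathcal P^t_\omega(s,\cdot)-\mu_\omega\|_{\rm TV}\le\kappa\zeta^t\quad\text{for all }t,$$
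*where $\zeta\in(0,1)$. Suppose that one agent can sample from $s_{\rm ini}$. Let $t_0\ge1$ be an integer with $\kappa\zeta^{t_0}\le\mu_{\min}/2$. Then Theorem 1(i) holds on a single trajectory, with $D$ additional rounds and at most $H+2t_0/\mu_{\min}$ expected transitions per episode.*

*Proof.* See Appendix D. ∎

For smooth policies, sample bounds can be independent of $|\boldsymbol S|$ [2], [4]. Under Assumption 3 alone, they cannot.

**Theorem 2.** *For every integer $n\ge1$, there are a finite state space, a reward function and a policy class with $N=H=d=1$, $\Omega=\mathbb R$, $|\boldsymbol A|=2$ and $R_{\max}=C_\psi=1$ such that the following holds. For every algorithm using at most $n$ episodes, there is an initial distribution under which*
$$\mathbb P\big(\mathcal D(\hat\omega)\ge1/64\big)\ge0.98.$$

*Proof.* See Appendix E. ∎

### A. Discussion

*a) Comparison with [1].* Under the hypotheses of [1], taking $\delta=\varepsilon/(GHC_\psi)^2$ gives $\mathbb E\|\nabla J(\hat\omega)\|^2\le2\varepsilon$ with no consensus error. The exponents of $\varepsilon$ in the sample and round counts of Table I are both halved. The quantities $C_H$, $\varsigma_{\rm approx}$ and $m$ disappear.

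*b) Message size.* Each batch sends at most $N$ labeled strings of $B$ bits in each direction of a link. In the general mode, the total is $\tilde{\mathcal O}(N\Lambda\nu^{-3})$ bits per link, independently of $d$.

*c) Computation.* Theorem 1 does not contradict the oracle bounds of [5], [6]. The policy class is known, so one record reveals the whole function $F_x$, which can be optimized without further samples. Algorithm 2 examines exponentially many paths and assumes exact solutions of the nonconvex problem (6). We make no claim of computational efficiency.

*d) Other networks and observations.* The proof uses the network only to deliver records. Theorem 1 therefore holds for directed or time-varying graphs in which flooding takes at most $D$ rounds.

It also holds when the agents act on finite local observations of a hidden state. In that case, replace $s_t$ in the record by the joint observation, and flood observations and actions along with the bits. The environment's factors still cancel in the likelihood ratio, so (4) is unchanged. Both settings were raised as open directions in [1].

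## V. Concluding Remarks

On finite state and action spaces, smoothness of the policy is not needed to find a stationary policy with $\tilde{\mathcal O}(\varepsilon^{-3/2})$ samples and $\tilde{\mathcal O}(\varepsilon^{-1/2})$ rounds. We have not proved lower bounds in $\varepsilon$.

Two questions remain. The first is the exact dependence on the number of states: Theorem 1 gives $\tilde{\mathcal O}(\ln|\boldsymbol S|)$, while the construction in Theorem 2 gives only $\Omega(\ln\ln\ln|\boldsymbol S|)$. The second is whether polynomially many calls to the actor can achieve the same rates.

## Appendix A. Parameter choices

With $\eta=\nu/W$, set
$$
K=\Big\lfloor\frac1{2\nu}\Big\rfloor+1,\qquad
M=\Big\lceil\frac{64\Lambda}{\eta^4}\Big\rceil,\qquad
L=\Big\lceil2\log_2\frac{16\Lambda}{\eta^2}\Big\rceil,
$$
$$
\theta=\frac{\eta^2}8,\qquad
\beta=\frac{\eta^2}{8L},\qquad
b=\ln\frac{|\mathcal X|}{\theta},
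$$
$$
w=\ln\frac{2KL(4M+2^L)}{\delta},\qquad
B=\Big\lceil\frac{2304\,Lbw}{\beta}\Big\rceil.
$$

Since $\eta\le1$ and $\Lambda\ge1$, we have $b\ge2$ and $L\ge8$. Thus $2^{L/2}\ge L$ and $2^{L/2}\ge16\Lambda/\eta^2$, which give
$$
\beta\tau_1=\frac{\eta^22^L}{16L}\ge\Lambda.
\tag{10}
$$
Moreover, $L=\mathcal O(\iota)$, $w=\mathcal O(\iota)$ and $b=\mathcal O(\Lambda\iota)$. Hence
$$
B=\mathcal O(\Lambda\iota^4\eta^{-2}).
\tag{11}
$$

## Appendix B. Construction of the tests

We use three facts about locally Lipschitz functions from [21].

- **(C1)** For a vector-valued map $F$ and a vector $c$, $\partial(c^\top F)(z)=\{V^\top c:V\in\partial F(z)\}$. This is Theorem 2.6.6 there, with equality because the outer function is linear.
- **(C2)** For scalar functions, $\partial(-f)=-\partial f$ and $\partial(f_1+f_2)\subseteq\partial f_1+\partial f_2$ (Propositions 2.3.1 and 2.3.3).
- **(C3)** If $f$ attains its minimum over a closed convex set $Z$ at $z$, then $0\in\partial f(z)+\mathcal N_Z(z)$ (corollary to Proposition 2.4.3).

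**Lemma 1.** *Suppose that $z=z(q)$ satisfies $\|z\|<\rho$. There are $v:\mathcal X\to\mathbb R^d$ and $\xi\in\mathcal N_\Omega(\omega_k+\alpha z)$ such that*
$$\|v(x)\|\le W\ \text{ for all }x,\qquad\|\mathbb E_qv-\xi\|\le2\nu,$$
*and $\mathbb E_{q'}v\in\partial F_{q'}(z)$ for every distribution $q'$ on $\mathcal X$.*

*Proof.* The constraint $\|z\|\le\rho$ is inactive, so $\mathcal N_{Z_k}(z)=\mathcal N_\Omega(\omega_k+\alpha z)$. Apply (C2) and (C3) to $2\nu\|\cdot\|-F_q$. This gives $g\in\partial F_q(z)$ and a vector $\xi$ in that cone with $\|g-\xi\|\le2\nu$.

Let $F=(F_x)_{x\in\mathcal X}$. By (C1), $g=V^\top q$ for some $V\in\partial F(z)$. Let $v(x)$ be row $x$ of $V$. Then $\mathbb E_qv=g$. By (C1) again, $\mathbb E_{q'}v=V^\top q'\in\partial F_{q'}(z)$ for every $q'$.

At each nearby point $z'$ of differentiability, (5) gives $\|\nabla F_x(z')\|\le F_x(z')$. Taking limits and convex combinations yields $\|v(x)\|\le F_x(z)\le W$. ∎

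The next lemma reduces a vector comparison to a number of scalar tests that does not depend on $d$. It uses Grothendieck's inequality, whose constant is less than $2$ [22]. For every real matrix $(c_{xx'})$ and vectors $u(x)$ of norm at most one,
$$
\sum_{x,x'}c_{xx'}\langle u(x),u(x')\rangle\le2\max_{f,f':\mathcal X\to\{\pm1\}}\sum_{x,x'}c_{xx'}f(x)f'(x').
\tag{12}
$$

**Lemma 2.** *Let $u:\mathcal X\to\mathbb R^d$ satisfy $\|u(x)\|\le1$. There is a set $\mathcal F$ of at most $4M$ functions $\mathcal X\to\{\pm1\}$ such that, for all distributions $p$ and $q$,*
$$
\max_{f\in\mathcal F}(\mathbb E_pf-\mathbb E_qf)\le\eta\quad\Longrightarrow\quad\|\mathbb E_pu-\mathbb E_qu\|\le2\eta.
$$

*Proof.* By (12) and the separation theorem, the matrix with entries $\frac12\langle u(x),u(x')\rangle$ lies in the convex hull of the sign matrices $(f(x)f'(x'))$. So there is a random pair $(f,f')$ with $\langle u(x),u(x')\rangle=2\,\mathbb E[f(x)f'(x')]$ for all $x,x'$.

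Draw $M$ independent copies $(f_j,f_j')$. By Hoeffding's inequality and a union bound, the inequalities
$$
\Big|\langle u(x),u(x')\rangle-\frac2M\sum_{j=1}^Mf_j(x)f_j'(x')\Big|\le\frac{\eta^2}2\qquad(x,x'\in\mathcal X)
$$
all hold except with probability at most $2|\mathcal X|^2e^{-M\eta^4/32}\le\frac12$. Fix a draw for which they hold, and let $\mathcal F=\{\pm f_j,\pm f_j':j\le M\}$.

Multiply by $(p-q)(x)\,(p-q)(x')$ and sum over $x,x'$. Since $\|p-q\|_1\le2$,
$$
\|\mathbb E_pu-\mathbb E_qu\|^2\le\frac2M\sum_j(\mathbb E_pf_j-\mathbb E_qf_j)(\mathbb E_pf_j'-\mathbb E_qf_j')+2\eta^2\le4\eta^2.\qquad∎
$$

## Appendix C. Accuracy of the critic

Fix an iteration $k$ and condition on the preceding episodes and bits. Then $p$ and the rule $q\mapsto\mathcal F(q)$ are fixed. We use only that each $\mathcal F(q)$ contains at most $4M$ tests. No continuity of this rule is needed.

Every critic reachable from the uniform one is bounded below by $\theta/|\mathcal X|$. The logarithm of the ratio of two such critics is therefore at most $b$ in absolute value.

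The *gain* of a path $\Gamma$ from $q$ is
$$g(\Gamma)=\mathbb E_p\ln(q_\Gamma/q).$$
A concatenation of paths is a path, and both gain and length are additive. Call $q$ *$(\lambda,\Delta)$-stable* if
$$g(\Gamma)\le\lambda|\Gamma|+\Delta\quad\text{for every path }\Gamma\text{ from }q,\text{ of any length}.$$

We first show that stability controls the variance of the empirical gain.

**Lemma 3.** *Let $1\le l\le L$ and $\Delta=\beta\tau_l$. Suppose that $q=q^{l-1}$ is $((l-1)\beta,\Delta)$-stable. For every path $\Gamma$ from $q$ with $|\Gamma|\le\tau_l$, the function $h=\ln(q_\Gamma/q)$ satisfies*
$$\mathbb E_ph^2\le4b\,\big(4L\Delta-g(\Gamma)\big).$$

*Proof.* Extend $\Gamma$ by the step (8) that averages $q_\Gamma$ with $q$. The extended path has gain $\mathbb E_p\ln\frac{1+e^h}2$. Stability and $\tau_l+1\le2\tau_l$ give
$$
\frac{g(\Gamma)}2+\mathbb E_p\ln\cosh\frac h2\le(l-1)\beta(\tau_l+1)+\Delta\le2L\Delta.
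$$

For $t\ge0$, the inequality $e^{2t}\ge1+2t$ implies $\tanh t\ge t/(1+t)$. Integrating gives $\ln\cosh t\ge t^2/(2+2t)$. Since $|h|\le b$ and $b\ge2$,
$$\ln\cosh\frac h2\ge\frac{h^2}{8+4b}\ge\frac{h^2}{8b}.$$
Combining the two displays proves the claim. ∎

Each batch now halves $\Delta$, at the price of a small increase in $\lambda$.

**Lemma 4.** *Under the hypotheses of Lemma 3, $q^l$ is $(l\beta,\Delta/2)$-stable with probability at least $1-\delta/(KL)$, conditionally on the preceding batches.*

*Proof.* Write $\tau=\tau_l$ and $q=q^{l-1}$. Let $\hat g(\Gamma)$ be the empirical average in (9).

*Step 1: uniform deviation.* Each of the first $\tau$ steps of a path has at most $4M+\tau$ choices. The number of paths from $q$ of length at most $\tau$ is therefore at most
$$(4M+\tau+1)^\tau\le(4M+2^L)^\tau.$$
This set of paths is determined before the batch is drawn.

We use Bernstein's inequality [23] in the following form. The mean of $B$ independent copies of a variable $h$ with $|h|\le b$ deviates from $\mathbb Eh$ by at most
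$$\sqrt{2u\,\mathbb Eh^2/B}+2bu/B,$$
except with probability at most $2e^{-u}$. Take $u=\tau w$. The total failure probability over all the paths is at most
$$2\Big(\frac{\delta}{2KL}\Big)^\tau\le\frac{\delta}{KL}.$$

Assume that no failure occurs, and put $c=1/(48L)$. By Lemma 3 and the inequality $\sqrt{8XY}\le cX+2Y/c$ for $X,Y\ge0$, each of these paths satisfies
$$
\begin{aligned}
|\hat g-g|&\le\sqrt{8(4L\Delta-g)\frac{b\tau w}B}+\frac{2b\tau w}B\\
&\le c\,(4L\Delta-g)+\frac{4b\tau w}{cB}\\
&\le\frac\Delta6-cg.
\end{aligned}
\tag{13}
$$
The last line uses $4cL\Delta=\Delta/12$ and $192Lb\tau w/B\le\beta\tau/12=\Delta/12$.

*Step 2: the selected path is nearly optimal among paths of all lengths.* Let $U(\Gamma)=g(\Gamma)-l\beta|\Gamma|$, and let $\hat U(\Gamma)$ be the objective (9). Both vanish on the path of length zero.

By stability, a path from $q$ with $|\Gamma|>\tau$ has $U(\Gamma)\le\Delta-\beta|\Gamma|<0$. Hence $U$ has a maximizer $\Gamma^*$ over *all* paths from $q$, with $|\Gamma^*|\le\tau$ and $g(\Gamma^*)\ge0$. By (13),
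$$\hat U(\Gamma^*)\ge U(\Gamma^*)-\Delta/6.$$

Let $\hat\Gamma$ be the selected path. Since $\hat U(\hat\Gamma)\ge0$, we have $\hat g(\hat\Gamma)\ge0$. By (13), the error $E=\hat g(\hat\Gamma)-g(\hat\Gamma)$ satisfies
$$E\le\frac\Delta6-c\,\hat g(\hat\Gamma)+cE\le\frac\Delta6+cE.$$
Thus $E\le\Delta/3$, and
$$
U(\hat\Gamma)\ge\hat U(\hat\Gamma)-\frac\Delta3\ge\hat U(\Gamma^*)-\frac\Delta3\ge U(\Gamma^*)-\frac\Delta2.
\tag{14}
$$

*Step 3: stability of the endpoint.* Let $\Gamma'$ be any path from $q^l$. Following $\hat\Gamma$ by $\Gamma'$ gives a path from $q$, so
$$U(\hat\Gamma)+g(\Gamma')-l\beta|\Gamma'|\le U(\Gamma^*).$$
By (14), $g(\Gamma')\le l\beta|\Gamma'|+\Delta/2$. ∎

**Lemma 5.** *With probability at least $1-\delta/K$, the output $q$ of Algorithm 2 passes every test in $\mathcal F(q)$.*

*Proof.* Every path from the uniform critic has gain at most $\ln|\mathcal X|\le\Lambda$. By (10), $q^0$ is $(0,\beta\tau_1)$-stable. Apply Lemma 4 for $l=1,\dots,L$, using $\tau_{l+1}=\tau_l/2$ and $\tau_L=1$. With probability at least $1-\delta/K$, the critic $q=q^L$ is $(L\beta,\beta/2)$-stable.

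On this event, every path of length one from $q$ has gain at most $L\beta+\beta/2\le\eta^2/4$.

Take $f\in\mathcal F(q)$. Hoeffding's lemma gives $\ln\mathbb E_qe^{\eta f}\le\eta\,\mathbb E_qf+\eta^2/2$. Also $\ln(1-\theta)\ge-2\theta=-\eta^2/4$. So the step (7) with this $f$ has gain at least
$$
\ln(1-\theta)+\eta\,\mathbb E_pf-\ln\mathbb E_qe^{\eta f}\ge\eta\,(\mathbb E_pf-\mathbb E_qf)-\frac{3\eta^2}4.
$$
Comparing the two bounds gives $\mathbb E_pf-\mathbb E_qf\le\eta$. ∎

## Appendix D. Main result

*Proof of Theorem 1.* By Lemma 5 and a union bound, with probability at least $1-\delta$ every critic returned to Algorithm 1 passes its own tests. Assume this event. Consider iteration $k$, with critic $q$ and $z=z(q)$.

*Case 1: $\|z\|=\rho$.* This occurs only in the general mode, where $\rho=1$. Since $0\in Z_k$, (6) gives $F_q(z)-F_q(0)\ge2\nu$. The single test then gives
$$F_p(z)-F_p(0)\ge F_q(z)-F_q(0)-W\eta\ge\nu.$$
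By (4), $J(\omega_{k+1})\ge J(\omega_k)+2G\nu$. Because $0\le J\le G$ and $2K\nu>1$, this case cannot occur in all $K$ iterations. The algorithm therefore stops in Case 2.

*Case 2: $\|z\|<\rho$.* The output is $\hat\omega=\omega_k+\alpha z$. Let $v$ and $\xi$ be as in Lemma 1. Lemma 2, applied to $v/W$, gives $\|\mathbb E_pv-\mathbb E_qv\|\le2W\eta=2\nu$. Hence
$$\|\mathbb E_pv-\xi\|\le4\nu.$$
Lemma 1 with $q'=p$, together with (4), gives
$$\mathbb E_pv\in\partial F_p(z)=\frac\alpha{2G}\,\partial J(\hat\omega).$$
Since $\mathcal N_\Omega(\hat\omega)$ is a cone,
$$
\mathcal D(\hat\omega)\le\Big(\frac{2G}{\alpha}\cdot4\nu\Big)^2=(8GHC_\psi\nu)^2=\varepsilon.
$$

Each iteration uses $LB$ episodes and $LD$ rounds. The general mode runs at most $K=\mathcal O(1/\nu)$ iterations, and the covered mode stops after one. Substituting (11) and $\eta=\nu/W$ proves (i) and (ii). ∎

*Proof of Corollary 1.* One agent draws $KLB$ independent states from $s_{\rm ini}$ and floods the list, which takes $D$ rounds. To start an episode, the agents follow the current policy until the chain visits the next state on the list. They then record $H$ steps. By the strong Markov property, this record has law $p$ conditionally on the earlier records. The proof of Theorem 1 therefore applies.

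From any state, the chain is at the target after $t_0$ steps with probability at least $\mu_{\min}-\kappa\zeta^{t_0}\ge\mu_{\min}/2$. The expected waiting time is thus at most $2t_0/\mu_{\min}$. ∎

## Appendix E. Dependence on the number of states

*Proof of Theorem 2.* Put $k=4^{n+2}$ and divide $[0,1)$ into $2^{k+1}$ equal cells.

*The policy class.* A state $s$ assigns a sign to each cell. Let $\sigma_s:[0,1)\to\{\pm1\}$ be the resulting step function, extended to $\mathbb R$ by $\sigma_s(t+1)=-\sigma_s(t)$. Take $\boldsymbol A=\{0,1\}$, $r(s,a)=a$, and
$$\pi_\omega(1|s)=\frac12+\frac14\int_0^\omega\sigma_s(t)\,dt.$$
The integral is $2$-periodic in $\omega$ and has absolute value at most one. Both action probabilities therefore lie in $[\frac14,\frac34]$ and are $\frac14$-Lipschitz, so Assumption 3 holds with $C_\psi=1$. The objective is piecewise linear, with slope $\frac14\mathbb E\,\sigma_s(\omega)$ inside each cell.

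*A random initial distribution.* Take a complete binary tree of depth $k$ whose leaves own consecutive pairs of cells, from left to right. Each internal node *marks* one of its two children, independently and uniformly. Given the marks, a state is drawn as follows.

- Every leaf outputs $(+1,-1)$.
- Every internal node concatenates the outputs of its children. Before doing so, independently with probability $3/4$, it overwrites the output of its unmarked child. It writes $+1$ in every position if that child is on the left, and $-1$ if it is on the right.

The state is the output of the root. Following the marks from the root leads to a leaf $\ell^*$. Let $\omega^*$ be the point between the two cells of $\ell^*$.

*Stationary points.* No node on the marked path has its output overwritten. So every cell to the left of $\omega^*$ has sign $+1$ with probability at least $3/4$, and every cell to its right has sign $-1$ with probability at least $3/4$.

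By the rule extending $\sigma_s$, the slope of $J$ has constant sign and magnitude at least $1/8$ between consecutive points of $\omega^*+\mathbb Z$. Thus $\mathcal D\ge1/64$ outside $\omega^*+\mathbb Z$. An output with $\mathcal D<1/64$ therefore identifies $\ell^*$.

*Information in $n$ episodes.* Let $\mathcal I$ record, for every internal node and each of the $n$ episodes, which child was overwritten, if any. It determines all the observed states. Actions and rewards carry no further information about the marks.

Call a node *silent* if it overwrites nothing in all $n$ episodes. Nodes are silent independently, with probability $4^{-n}$, and independently of the marks. Given $\mathcal I$, the marks of non-silent nodes are known, while those of silent nodes remain independent and uniform.

Let $P_{\mathcal I}$ be the posterior distribution of $\ell^*$. Then $P_{\mathcal I}(\ell^*)=2^{-Y}$, where $Y\sim\mathrm{Binomial}(k,4^{-n})$ counts the silent nodes on the marked path. Hence
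$$
\mathbb E\sum_\ell P_{\mathcal I}(\ell)^2=\mathbb E\,2^{-Y}=\Big(1-\frac{4^{-n}}2\Big)^k\le e^{-8}.
$$
By Jensen's inequality, any algorithm identifies $\ell^*$ with probability at most
$$\mathbb E\max_\ell P_{\mathcal I}(\ell)\le e^{-4}<0.02.$$
This bound holds on average over the marks, so it holds for some fixed choice of marks. ∎
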